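\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of Concentration for Tensor Random Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Tensor Random Projection (TRP) compresses a long vector with the Khatri-Rao
product of small random matrices. Sun, Guo, Tropp and Udell proved a tail bound
for the distortion of a TRP with two sub-Gaussian factors. This paper gives a
one-page proof of their theorem from first principles. The squared coordinates of
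the projected vector need not have exponential moments, but clipping them at the
failure threshold leaves the upper tail event unchanged, and Chernoff's method
then applies directly. No concentration or moment inequality is quoted. The proof
yields a stronger tail, with explicit constants, and covers the variance-reduced
TRP with any number of replicates.
\end{abstract}

\section{Introduction}

A dense random projection from $\R^d$ to $\R^k$ stores $kd$ numbers, which is
prohibitive when $d$ is large. For $d=d_1d_2$, the \emph{Tensor Random Projection}
(TRP) of Sun, Guo, Tropp and Udell \cite{sun} stores only $k(d_1+d_2)$. The saving
makes the analysis harder. The rescaled coordinates $y_1,\dots,y_k$ of a projected
unit vector are bilinear in the random factors, so $\E e^{\lambda y_i^2}$ can be
infinite for every $\lambda>0$. This seems to rule out the usual proof by
exponential moments.

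We show that one observation restores that proof. For any $s>0$,
\begin{equation}\label{eq:clip}
\sum_{i=1}^k y_i^2\ge s
\quad\Longleftrightarrow\quad
\sum_{i=1}^k \min(y_i^2,s)\ge s .
\end{equation}
Indeed, either some $y_i^2\ge s$ and both sides hold, or the two sums are equal.
The clipped term $\min(y_i^2,s)$ is at most $\sqrt{s}\,|y_i|$, and $|y_i|$ does have
an exponential moment.

\paragraph{Dimension Reduction Map}
We measure the quality of a random linear map $f:\R^d\to\R^k$ at a vector
$\mathbf{x}\ne\mathbf{0}$ by the failure probability
\[
p(\epsilon):=\Prob\left(\left|\|f(\mathbf{x})\|^2-\|\mathbf{x}\|^2\right|
\ge\epsilon\|\mathbf{x}\|^2\right).
\]
If $p(\epsilon)\le n^{-2}$ for every $\mathbf{x}$, then with probability at least
$1/2$ the map preserves all squared distances among $n$ given points up to a factor
$1\pm\epsilon$. It is then called an $\epsilon$-Johnson-Lindenstrauss (JL)
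transform. The main theorem of \cite{sun}, their Theorem 3.3, states that the TRP of
order two satisfies
\begin{equation}\label{eq:target}
p(\epsilon)\le C\exp\left[-c_1\big(\sqrt{k}\,\epsilon\big)^{1/2}\right].
\end{equation}

Earlier proofs hand the sum $\sum_i y_i^2$ to a general theorem on heavy tails
(Table \ref{tbl:compare}). Sun et al.\ use a large deviation lemma of Erd\H{o}s, Yau
and Yin \cite{eyy}. The shortest earlier proof we know is due to Ahle and Knudsen
\cite[Theorem 2]{ak}; see also \cite{ahle,svb}. It gives the optimal dimension for
every fixed order and rests on Lata{\l}a's theorem on moments of sums \cite{latala}.
Rakhshan and Rabusseau \cite{rr} treat Gaussian factors through concentration of
polynomials. Beretta and Musco \cite{bm} obtain subspace embeddings by truncation
and the matrix Chernoff bound, estimating both the chance that truncation occurs
and the bias it causes. For one vector their dimension bound has extra factors of
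$\log(1/\epsilon)$, so it does not give \eqref{eq:target}. Norm concentration for
general independent sub-exponential coordinates is derived in \cite{gss} from an
inequality of Hanson-Wright type.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Proof & One coordinate & Sum of squares\\
\midrule
Sun et al.\ \cite{sun} & Hanson-Wright, tail integration & Erd\H{o}s-Yau-Yin lemma\\
Ahle, Knudsen \cite{ak} & iterated Khintchine inequality & Lata{\l}a's theorem\\
Rakhshan, Rabusseau \cite{rr} & Gaussian fourth moments & polynomial concentration\\
This paper & the chain \eqref{eq:chain} & \eqref{eq:clip} and Markov's inequality\\
\bottomrule
\end{tabular}
\caption{What each proof relies on.}\label{tbl:compare}
\end{table}

Closest in method is the classical truncation argument for semi-exponential sums
\cite{borovkov,fan}, from which we take the use of a weighted moment such as
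$\E y_i^4e^{|y_i|/L}$. That argument has a second error term, for the event that a
summand is truncated, which must be balanced against the first. With
\eqref{eq:clip} there is no such term. Clipping nonnegative variables at a threshold
for their sum is familiar elsewhere, for example from the stochastic knapsack
problem \cite{dgv}. The Gaussian substitution in \eqref{eq:chain} is standard
\cite{hkz,rv}, and we treat the lower tail as Achlioptas does \cite{achlioptas}.
Our contribution is the short proof obtained by combining these devices. The rates
themselves are known \cite{ak}.

\subsection{Notation}
Bold lowercase letters are vectors and bold capitals are matrices. We write
$\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and
$\mathbf{A}(\cdot,i)$ for column $i$ of $\mathbf{A}$. The \emph{Khatri-Rao product}
$\mathbf{A}\odot\mathbf{B}$ has columns
$\mathbf{A}(\cdot,i)\otimes\mathbf{B}(\cdot,i)$. As in \cite{sun}, the
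\emph{sub-Gaussian norm} of a random variable $\xi$ is
$\sup_{q\ge1}q^{-1/2}(\E|\xi|^q)^{1/q}$.

\section{Tensor Random Projection}\label{sec:trp}

Let $\mathbf{A}_1\in\R^{d_1\times k}$ and $\mathbf{A}_2\in\R^{d_2\times k}$ have
mutually independent entries with mean zero, variance one, and sub-Gaussian norm at
most $\varphi_2$. The TRP of order two is
\[
f_{\mathrm{TRP}}(\mathbf{x}):=\frac1{\sqrt k}(\mathbf{A}_1\odot\mathbf{A}_2)^\top\mathbf{x},
\qquad \mathbf{x}\in\R^{d_1d_2}.
\]
The factor $1/\sqrt k$ and the meaning of $\varphi_2$ are those used in the proof in
\cite{sun}. All our constants are expressed through
\[
L:=96\,\varphi_2^2 .
\]
Unit variance forces $\varphi_2^2\ge1/2$, so $L\ge1$.

\paragraph{Variance Reduction}
Sun et al.\ also combine $T$ independent copies, or replicates, into
\[
f_{\mathrm{TRP}(T)}(\mathbf{x}):=\frac1{\sqrt T}\sum_{t=1}^T f^{(t)}_{\mathrm{TRP}}(\mathbf{x}).
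\]
From here on $f=f_{\mathrm{TRP}(T)}$ with $T\ge1$ arbitrary. The plain TRP is the
case $T=1$.

\section{Main Theory}

This section states the results, and Appendix \ref{sec:proofs} proves them. The
first lemma contains everything we use about the map.

\begin{lem}\label{lem:coordinate}
Fix a unit vector $\mathbf{x}\in\R^{d_1d_2}$ and let
$\mathbf{y}=\sqrt k\,f(\mathbf{x})$. Then $y_1,\dots,y_k$ are independent, and
\[
\E y_i^2=1,\qquad \E\, y_i^4e^{|y_i|/L}\le2L^4 .
\]
\end{lem}

Together with \eqref{eq:clip}, these two moments give the concentration bound.

\begin{thm}\label{thm:main}
Fix a nonzero $\mathbf{x}\in\R^{d_1d_2}$, and let $f$ be the \textup{TRP}$(T)$ of
Section \ref{sec:trp}. For every $\epsilon>0$,
\begin{equation}\label{eq:main}
p(\epsilon)\le2\exp\left[1-\frac{\sqrt k\,\epsilon}{L^2\sqrt{1+\epsilon}}\right].
\end{equation}
In particular, \eqref{eq:target} holds
\begin{enumerate}
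\item[\textup{(a)}] with $c_1=1$ and $C=2e^{1+L^2}$, whenever $\epsilon\le1$ or $k\ge4L^8$;
\item[\textup{(b)}] with $c_1=L^{-2}$ and $C=2e^2$, for all $\epsilon>0$ and all $k$.
\end{enumerate}
\end{thm}

The theorem of \cite{sun} asks for a universal $c_1$ and a $C$ depending on
$\varphi_2$, and it does not specify the range of $\epsilon$. Part (a) provides such
constants on the whole JL range $0<\epsilon\le1$, and for every $\epsilon$ once $k$
is large. In the remaining case, the dependence of $c_1$ on $\varphi_2$ in part (b)
cannot be avoided.

\begin{remark}
Take $k=T=d_1=d_2=1$. Let each of the two entries be $\mathcal N(0,1/\rho)$ with
probability $\rho\in(0,1)$ and zero otherwise. These variables are sub-Gaussian with
mean zero and variance one. The map fails if both entries exceed
$(1+\epsilon)^{1/4}$, so $p(\epsilon)\ge\exp[-(\rho+o(1))\sqrt\epsilon\,]$ as
$\epsilon\to\infty$. Hence \eqref{eq:target} can hold for all $\epsilon>0$ only if
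$c_1\le\rho$, and $\rho$ is arbitrary.
\end{remark}

For $\epsilon\le1$ and fixed $\varphi_2$, the bound \eqref{eq:main} gives an
$\epsilon$-JL transform on $n$ points with $k=O(\epsilon^{-2}\log^2n)$, whereas
\eqref{eq:target} gives $k=O(\epsilon^{-2}\log^4n)$. If we clip at a lower level and
pay the classical second error term, the same calculation also recovers the optimal
dimension $k=O(\epsilon^{-2}\log n+\epsilon^{-1}\log^2n)$ of \cite{ak}. This
refinement is not needed for Theorem \ref{thm:main}.

\begin{prop}\label{prop:sharp}
In the setting of Theorem \ref{thm:main}, $p(\epsilon)\le3e^{-m/2}$, where
$m=\min\{k\epsilon^2/(2L^4),\ \sqrt{k\epsilon}/L\}$.
\end{prop}

\section{Conclusion}
Concentration for the TRP of order two follows from the same exponential moment
argument as for a dense random projection, once the squared coordinates are clipped
at the failure threshold. The clipping leaves the upper tail event unchanged and can
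only lower the mean, so it creates no error to estimate. The constants do not depend
on the input dimensions or on the number of replicates. We have not treated higher
orders, for which see \cite{ak,ahle}.

\appendix
\section{Proof for Main Theorems}\label{sec:proofs}

\subsection*{Notations for Technical Proofs}
By homogeneity we take $\|\mathbf{x}\|=1$, and we set
$\mathbf{y}=\sqrt k\,f(\mathbf{x})$. Reshape $\mathbf{x}$ row by row into
$\mathbf{X}\in\R^{d_1\times d_2}$. Let $\mathbf{a}_i$ stack the $i$th columns of the
$T$ copies of $\mathbf{A}_1$, and let $\mathbf{b}_i$ do the same for $\mathbf{A}_2$.
Then
\[
y_i=\mathbf{a}_i^\top\mathbf{M}\mathbf{b}_i,\qquad
\mathbf{M}:=T^{-1/2}\operatorname{diag}(\mathbf{X},\dots,\mathbf{X}),\qquad
\|\mathbf{M}\|_F=1 .
\]

\subsection*{Proof for Lemma \ref{lem:coordinate}}
\begin{proof}
Different $y_i$ use disjoint sets of entries, so they are independent. Drop the
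index $i$. The vectors $\mathbf{a},\mathbf{b}$ are independent and centered with
identity covariance, so
$\E y^2=\E\|\mathbf{M}\mathbf{b}\|^2=\|\mathbf{M}\|_F^2=1$.

Put $\sigma=4\varphi_2$ and $\theta=\pm1/(2\sigma^2)=\pm3/L$, and let $\mathbf{g}$ be
an independent standard Gaussian vector. Then
\begin{equation}\label{eq:chain}
\E e^{\theta\mathbf{a}^\top\mathbf{M}\mathbf{b}}
\le\E e^{\sigma^2\theta^2\|\mathbf{M}\mathbf{b}\|^2/2}
=\E e^{\sigma\theta\,\mathbf{g}^\top\mathbf{M}\mathbf{b}}
\le\E e^{\|\mathbf{M}^\top\mathbf{g}\|^2/8}
\le\E e^{g_1^2/8}=\frac2{\sqrt3}.
\end{equation}
The first two inequalities integrate out $\mathbf{a}$ and $\mathbf{b}$, respectively,
using the exponential form of the sub-Gaussian assumption (Lemma \ref{lem:mgf}). The
third is convexity of the exponential: $\|\mathbf{M}^\top\mathbf{g}\|^2$ is a convex
combination of squares of standard normal variables, with weights
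$\|\mathbf{M}(\cdot,j)\|^2$.

Thus $\E\cosh(3y/L)\le2$. For $v\ge0$ we have $v^4e^{-2v}\le16e^{-4}<1/2$, so
$v^4e^v\le\cosh 3v$. Take $v=|y|/L$.
\end{proof}

\subsection*{Proof for Theorem \ref{thm:main}}
\begin{proof}
Let $s>0$ and $0<\lambda\le1/(L\sqrt s)$, and put $w_i=\min(y_i^2,s)$. Then
$0\le w_i\le y_i^2$ and $\lambda w_i\le\lambda\sqrt s\,|y_i|\le|y_i|/L$. Taylor's
bound $e^z\le1+z+\frac12z^2e^{\max(z,0)}$ and Lemma \ref{lem:coordinate} give
\[
\E e^{\lambda w_i}\le1+\lambda+\lambda^2L^4,\qquad
\E e^{-\lambda y_i^2}\le1-\lambda+\lambda^2L^4 .
\]
By Markov's inequality, independence, and $1+z\le e^z$,
\begin{equation}\label{eq:chernoff}
\Prob\Big(\sum_i w_i\ge(1+\epsilon)k\Big)+\Prob\Big(\sum_i y_i^2\le(1-\epsilon)k\Big)
\le2\exp\left[k\lambda^2L^4-\lambda k\epsilon\right].
\end{equation}
Choose $s=(1+\epsilon)k$ and $\lambda=1/(L^2\sqrt s)$. By \eqref{eq:clip} the left
side equals $p(\epsilon)$, and $k\lambda^2L^4=k/s\le1$. This proves \eqref{eq:main}.

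It remains to compare exponents. Write $u=\sqrt k\,\epsilon$ and
$r=u/(L^2\sqrt{1+\epsilon})$, so that $p(\epsilon)\le2e^{1-r}$. If $\epsilon\le1$,
then $r\ge u/(4L^2)\ge\sqrt u-L^2$. If $\epsilon>1$ and $k\ge4L^8$, then
$r\ge\sqrt u\,k^{1/4}/(\sqrt2L^2)\ge\sqrt u$. This gives (a). In all cases
$\epsilon\le u$, so $L^2r\ge u/(1+\sqrt u)\ge\sqrt u-1$, which gives (b).
\end{proof}

\subsection*{Proof for Proposition \ref{prop:sharp}}
\begin{proof}
We may assume $m\ge1$, since otherwise the bound exceeds one. In
\eqref{eq:chernoff} take $s=k\epsilon$ and $\lambda=m/s$. The definition of $m$ gives
$\lambda\le1/(L\sqrt s)$ and $k\lambda^2L^4\le m/2$, so the right side is at most
$2e^{-m/2}$. The sums $\sum_iw_i$ and $\sum_iy_i^2$ agree unless some $y_i^2>s$. By
Lemma \ref{lem:coordinate} and Markov's inequality, that event has probability at
most $2kL^4s^{-2}e^{-\sqrt s/L}\le e^{-m}/m\le e^{-m/2}$.
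\end{proof}

\section{Technical Lemmas}
The only auxiliary fact we use is the textbook passage from the moment definition of
a sub-Gaussian variable to the exponential one. We include the usual proof to fix
the constant.

\begin{lem}\label{lem:mgf}
Let $\mathbf{a}$ have independent centered entries with sub-Gaussian norm at most
$\varphi_2$, and let $\sigma=4\varphi_2$. Then
$\E e^{\mathbf{v}^\top\mathbf{a}}\le e^{\sigma^2\|\mathbf{v}\|^2/2}$ for every fixed
vector $\mathbf{v}$.
\end{lem}
\begin{proof}
By independence it suffices to treat one entry $\xi$ and a scalar $v$. Let $\xi'$ be
an independent copy of $\xi$. Then $\E e^{-v\xi'}\ge1$, and $\xi-\xi'$ is symmetric
with $\E(\xi-\xi')^{2j}\le4^j\E\xi^{2j}\le(8\varphi_2^2j)^j$ for $j\ge1$. Since
$(2j)!\ge j!\,j^j$,
\[
\E e^{v\xi}\le\E e^{v(\xi-\xi')}
=\sum_{j\ge0}\frac{v^{2j}\,\E(\xi-\xi')^{2j}}{(2j)!}
\le\sum_{j\ge0}\frac{(8\varphi_2^2v^2)^j}{j!}=e^{\sigma^2v^2/2}.\qedhere
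\]
\end{proof}

\end{document}
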